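\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\usepackage{cite}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{proposition}[theorem]{Proposition}}
{\theorembodyfont{\slshape}\newtheorem{corollary}[theorem]{Corollary}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}
{\theorembodyfont{\upshape}\newtheorem{assumption}[theorem]{Assumption}}

\title{\LARGE \bf
An Exact Test for the KKT Points that Can Attract Sequential Quadratic
Programming with Poor Hessian Approximation}
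\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Quadratic Programming (SQP) is often run with Hessian approximations for which only an upper and a lower bound are known. Interpolating the SQP direction with a feasibility direction gives local convergence to nondegenerate minimizers when the interpolation coefficient is small. This paper determines, for every coefficient and every pair of distinct bounds, which regular Karush-Kuhn-Tucker points can be made exponentially stable, and at what rate. Each eigenvalue of the reduced Hessian defines an interval. The best rate over all schedules of approximations is the geometric mean of the left endpoints in the rightmost cluster of these intervals. In particular, positive definite approximations can make a saddle point attract a whole neighborhood. Sharp thresholds for this effect are given in terms of the coefficient, the condition number and the period of the schedule. The results are illustrated on a minimum norm problem.
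\end{abstract}

\section{INTRODUCTION}
Sequential Quadratic Programming (SQP) solves a Nonlinear Programming (NLP) problem through a series of quadratic models. The Hessian of the Lagrangian in these models is usually replaced by a cheaper matrix $B_k$. A standard requirement is that the matrices $B_k$ are bounded, and uniformly positive definite on the null space of the constraint Jacobian~\cite{Boggs}. This does not force $B_k$ to resemble the true Hessian, and the full-step iteration may diverge.

Nguyen, Lazar and Butler~\cite{Nguyen} treat such poor approximations by interpolating between the SQP direction and a feasibility direction, with a fixed coefficient $\alpha$. For multiples of the identity, related iterations are analyzed near minimizers in~\cite{Torrisi,Bai}. The convergence theorem of~\cite{Nguyen} has two unusual features. It is stated for an arbitrary Karush-Kuhn-Tucker (KKT) point, and it assumes that $B_k$ varies slowly. With slow variation, only minimizers can in fact be exponentially stable (Remark~\ref{rem:slow}). This suggests a question. If only the two standard bounds on $B_k$ are kept, which KKT points can attract the iteration, and how fast?

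This paper answers the question in closed form. From $\alpha$, the bounds and the spectrum of the reduced Hessian we construct a finite list of numbers. The best attainable rate is
\begin{itemize}
\item their maximum, if $B_k$ is a fixed Lipschitz function of the iterate,
\item their geometric mean, if this function may also depend on $k$,
\item their minimum, if $B_k$ may be chosen in any way.
\end{itemize}
The second statement is the main result. We also show that every nondegenerate saddle point becomes attracting under a cycle of three positive definite approximations, that two never suffice, and exactly how ill-conditioned the approximations in a stabilizing schedule have to be.

Earlier results on saddle points go mostly in the opposite direction. Many first-order methods avoid strict saddles from almost every initial point~\cite{Lee}, also with vanishing step sizes~\cite{Panageas,Musat}. The non-autonomous theorem of Mu\c{s}at and Boumal~\cite{Musat} requires the linearized steps to share an invariant splitting, which varying Hessian approximations do not. Their Remark~2.7 shows the need for such a hypothesis with two unstable $2\times2$ matrices that have a nilpotent product of length three. Those matrices are not preconditioned steps for a common objective. Stabilization by unrestricted time-varying gains is the subject of Brockett's problem~\cite{Brockett}, whereas the gains here are symmetric and lie between prescribed positive bounds.

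The main result amounts to evaluating a lower joint spectral radius. This quantity is uncomputable in general~\cite{Tsitsiklis}, although algorithms exist for finite families with invariant convex cones~\cite{Guglielmi}. The closest work is that of Bochi and Morris~\cite{Bochi}. For compact sets of invertible matrices, they bound it from below through the lower spectral radius of an exterior power, and they show that the bound is approached by perturbations of the set. We borrow their idea of exchanging directions in order to average growth rates. For the matrices generated by SQP, we evaluate the minimal volume growth explicitly and perform the exchanges exactly, inside the given set. Estimating volume growth with an indefinite quadratic form follows Wojtkowski~\cite{Wojtkowski}. The third of our three rates is the stabilization radius studied by Jungers and Mason~\cite{Jungers}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:method} recalls the interpolated method and linearizes it. Section~\ref{sec:rates} derives the attainable rates, and Section~\ref{sec:saddles} treats saddle points. Section~\ref{sec:example} contains an example and Section~\ref{sec:conclusions} the conclusions.

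\section{NOTATION}\label{sec:notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\cB(x,r)$ is the open ball of radius $r$ around $x$. The $i$-th entry of a vector $z$ is $z_{[i]}$, and $e_i$ is the $i$-th unit vector. Identity matrices are written $I$. For symmetric matrices, $A\preceq B$ ($A\prec B$) means that $B-A$ is positive semidefinite (definite). Gradients are row vectors. The group of real $2\times2$ matrices with determinant one is $SL_2$.

\section{THE INTERPOLATED SQP METHOD}\label{sec:method}
This section recalls the iteration of~\cite{Nguyen} and reduces its local behavior to products of matrices.

\begin{problem}[NLP]\label{prb:nlp}
\begin{equation*}
\min_{x\in\Rset^n}\ F_1(x)\quad\text{subject to}\quad F_2(x)=0 .
\end{equation*}
\end{problem}
Here $F_2$ takes values in $\Rset^m$, and $d:=n-m\geq1$. We write $J_1$, $J_2$ for the Jacobians of $F_1$, $F_2$, and $\cL(x,\lambda):=F_1(x)+\lambda^TF_2(x)$.

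\begin{assumption}\label{asu:point}
The point $x_*$ is a KKT point with multiplier $\lambda_*$, the matrix $J_2(x_*)$ has full row rank, and $F_1$, $F_2$ have Lipschitz second derivatives near $x_*$.
\end{assumption}

Let the columns of $Z_x$ be an orthonormal basis of the null space of $J_2(x)$, chosen Lipschitz in $x$ near $x_*$. Fix constants $0<\beta_1<\beta_2$. A symmetric matrix $B$ is \emph{admissible at $x$} if
\begin{equation}\label{eqn:bounds}
Z_x^TBZ_x\succeq\beta_1I,\qquad \|B\|\leq\beta_2 .
\end{equation}

\begin{assumption}\label{asu:bounds}
Each Hessian approximation $B_k$ is admissible at the iterate $x_k$.
\end{assumption}

Define
\begin{align*}
S(x,B)&:=Z_x(Z_x^TBZ_x)^{-1}Z_x^T,\\
T_2(x)&:=J_2(x)^T\big(J_2(x)J_2(x)^T\big)^{-1}.
\end{align*}
The SQP direction minimizes $\frac12\Delta x^TB\Delta x+J_1\Delta x$ subject to $J_2\Delta x+F_2=0$. It equals
\begin{equation}\label{eqn:sqp}
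\Delta x^{SQP}=-SJ_1^T-(I-SB)T_2F_2 .
\end{equation}
In~\cite{Nguyen} it is combined, with weight $\alpha\in(0,1)$, with a particular solution of the linearized constraints. In the present notation the resulting iteration is
\begin{equation}\label{eqn:iteration}
\begin{split}
x_{k+1}=x_k&-\alpha S(x_k,B_k)J_1(x_k)^T\\
&-T_2(x_k)F_2(x_k).
\end{split}
\end{equation}

We distinguish three ways of choosing the approximations. A \emph{rule} assigns to each $x_0$ near $x_*$, in an arbitrary manner, a sequence that satisfies Assumption~\ref{asu:bounds}. A \emph{schedule} is a rule of the form $B_k=B_k(x_k)$, where the maps $B_k(\cdot)$ are admissible on a common ball around $x_*$ and have a common Lipschitz constant. A schedule has \emph{period} $\tau$ if $B_{k+\tau}(\cdot)=B_k(\cdot)$ for all $k$, and it is \emph{stationary} if it has period one. Subject to~\eqref{eqn:bounds}, a quasi-Newton update is a rule, the Gauss-Newton approximation is a stationary schedule, and cycling through several approximations is a periodic schedule.

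A rule \emph{attains the rate} $\rho\in(0,1)$ if there are $C,r>0$ such that
\begin{equation}\label{eqn:rate}
\|x_k-x_*\|\leq C\rho^k\|x_0-x_*\|
\end{equation}
for all $k\geq0$ and all $x_0\in\cB(x_*,r)$. It \emph{stabilizes} $x_*$ if it attains some rate.

Let $H_\cL:=\nabla^2_{xx}\cL(x_*,\lambda_*)$, and choose $Z:=Z_{x_*}$ so that the reduced Hessian is diagonal:
\begin{equation*}
H:=Z^TH_\cL Z=\diag(h_1,\ldots,h_d).
\end{equation*}
Complete $Z$ to an orthogonal matrix $[Z\ Y]$, and use the coordinates $\xi=(z,y)$ given by $x-x_*=Zz+Yy$. Put $a:=\alpha/\beta_2$, $b:=\alpha/\beta_1$ and
\begin{equation*}
\cM:=\{I-WH:\ W=W^T,\ aI\preceq W\preceq bI\}.
\end{equation*}
If $B$ is admissible at $x_*$, then $W=\alpha(Z^TBZ)^{-1}$ satisfies $aI\preceq W\preceq bI$. Conversely, every such $W$ comes from the constant matrix
\begin{equation}\label{eqn:realize}
B=\alpha ZW^{-1}Z^T+\alpha\|W\|^{-1}YY^T ,
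\end{equation}
which satisfies $\beta_1I\preceq B\preceq\beta_2I$ and has the same condition number as $W$.

\begin{proposition}\label{pro:linear}
For a schedule, let $W_k:=\alpha(Z^TB_k(x_*)Z)^{-1}$ and $M_k:=I-W_kH$. Then~\eqref{eqn:iteration} reads
\begin{equation}\label{eqn:linear}
\xi_{k+1}=A_k\xi_k+R_k(\xi_k),\quad
A_k=\begin{bmatrix}M_k&N_k\\0&0\end{bmatrix},
\end{equation}
where the $N_k$ are bounded, $R_k(0)=0$, and $R_k$ has Lipschitz constant $O(r)$ on $\cB(0,r)$, uniformly in $k$. Moreover:

(i) If a schedule satisfies~\eqref{eqn:rate}, then $\|M_{k-1}\cdots M_0\|\leq C\rho^k$ for all $k$.

(ii) If a rule satisfies~\eqref{eqn:rate}, then for every $k$ and $z\in\Rset^d$ some product $\Pi$ of $k$ matrices from $\cM$ has $\|\Pi z\|\leq C\rho^k\|z\|$.

(iii) Let $\Pi$ be a product of $\tau$ matrices from $\cM$ with spectral radius less than $\rho^\tau$, where $\rho\in(0,1)$. The schedule of period $\tau$ obtained from its factors by~\eqref{eqn:realize} attains the rate $\rho$. If $\Pi=0$, then $\|\xi_{k+2\tau}\|=O(\|\xi_k\|^2)$ for multiples $k$ of $\tau$.
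\end{proposition}

\begin{proof}
Since $SJ_2^T=0$, we may replace $J_1^T$ in~\eqref{eqn:iteration} by $g(x):=\nabla_x\cL(x,\lambda_*)^T$, which vanishes at $x_*$. The maps $S_k(x):=S(x,B_k(x))$ are bounded and Lipschitz, uniformly in $k$. The difference between $S_k(x)g(x)$ and $S_k(x_*)H_\cL(x-x_*)$ is
\begin{equation*}
\big(S_k(x)-S_k(x_*)\big)g(x)+S_k(x_*)\big(g(x)-H_\cL(x-x_*)\big).
\end{equation*}
Both terms have Lipschitz constant $O(r)$ on $\cB(x_*,r)$. The same argument applies to $T_2F_2$, whose derivative at $x_*$ is $YY^T$. This gives~\eqref{eqn:linear} with $N_k=-W_kZ^TH_\cL Y$.

For (i), take $x_0=x_*+\epsilon Zz$, divide~\eqref{eqn:rate} by $\epsilon$ and let $\epsilon\downarrow0$ with $k$ fixed. For (ii), do the same along a sequence on which $B_0,\ldots,B_{k-1}$ converge. The limits are admissible at $x_*$. By continuity of $S$ and induction on the steps, $(x_k-x_*)/\epsilon$ tends to $Z\Pi z$, where $\Pi$ is the product defined by these limits.

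For (iii), the derivative of the $\tau$-step map at $0$ is block triangular with diagonal blocks $\Pi$ and $0$. In a suitable norm it is therefore smaller than $\rho^\tau$, and near $0$ the $\tau$-step map reduces this norm by the factor $\rho^\tau$. The intermediate steps are Lipschitz, so~\eqref{eqn:rate} follows. If $\Pi=0$, the derivative has square zero, and $R_k(\xi)=O(\|\xi\|^2)$ gives the last claim.
\end{proof}

If some $h_i=0$, then $Me_i=e_i$ for all $M\in\cM$, and by (ii) no rule stabilizes $x_*$. From now on, $H$ is therefore taken to be nonsingular.

\section{ATTAINABLE CONVERGENCE RATES}\label{sec:rates}
This section finds the best rate in each of the three classes. For $i=1,\ldots,d$ let
\begin{equation*}
l_i:=\min_{a\leq\omega\leq b}|1-\omega h_i|,\qquad
u_i:=\max_{a\leq\omega\leq b}|1-\omega h_i| .
\end{equation*}
Then $l_i<u_i$. Call two indices \emph{adjacent} if their open intervals $(l_i,u_i)$ intersect. The \emph{leading cluster} $\cI$ consists of the indices whose intervals lie in the rightmost connected component of $\bigcup_i(l_i,u_i)$. The adjacency graph on $\cI$ is connected. Let $p:=|\cI|$, let $\cJ$ be the set of remaining indices, and define
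\begin{equation}\label{eqn:formula}
\bar\rho:=\max_{i\in\cI}l_i,\quad
\rho_*:=\Big(\prod_{i\in\cI}l_i\Big)^{1/p},\quad
s:=\min_{i\in\cI}l_i .
\end{equation}
Note that $u_j\leq s$ for all $j\in\cJ$. A diagonal choice of $W$ gives a diagonal matrix $D\in\cM$ with $|D_{ii}|=l_i$ for every $i$.

Three propositions prepare the main result. They hold for any $0<a<b$. The first two show that the coordinates in $\cJ$ cannot be used to slow down the growth of volume in the leading cluster.

\begin{proposition}\label{pro:cone}
Let $\sigma_i\in\{-1,1\}$ and $t_i>0$ be such that $t_i\leq l_i$ if $\sigma_i=1$, and $t_i\geq u_i$ if $\sigma_i=-1$. If $M\in\cM$ and $z'=Mz$, then
\begin{equation}\label{eqn:cone}
\sum_{i=1}^d\sigma_i\frac{|h_i|}{t_i}\big(z_{[i]}'^{\,2}-t_i^2z_{[i]}^2\big)\geq0 .
\end{equation}
\end{proposition}

\begin{proof}
Put $c_i:=1-\frac{a+b}{2}h_i$ and $\delta_i:=\frac{b-a}{2}|h_i|$, so that $u_i=|c_i|+\delta_i$ and $l_i=\max(|c_i|-\delta_i,0)$. Since $\|W-\frac{a+b}{2}I\|\leq\frac{b-a}{2}$, we have
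\begin{equation}\label{eqn:sector}
\sum_{i=1}^d\big((z'_{[i]}-c_iz_{[i]})^2-\delta_i^2z_{[i]}^2\big)\leq0 .
\end{equation}
Fix an index and drop it from the notation. The quadratic form
\begin{equation*}
(z'-cz)^2-\delta^2z^2+\sigma\frac{\delta}{t}(z'^2-t^2z^2)
\end{equation*}
in the two scalars $(z',z)$ has the matrix
\begin{equation*}
\begin{bmatrix}(t+\sigma\delta)/t&-c\\-c&c^2-\sigma\delta(t+\sigma\delta)\end{bmatrix},
\end{equation*}
with determinant $\sigma\frac{\delta}{t}\big(c^2-(t+\sigma\delta)^2\big)$. If $\sigma=1$ then $|c|\geq t+\delta$, and if $\sigma=-1$ then $|c|\leq t-\delta$. In both cases the determinant and the diagonal entries are nonnegative, so the form is nonnegative. Summing over the indices and using~\eqref{eqn:sector} yields~\eqref{eqn:cone}.
\end{proof}

When all $t_i$ equal one number $t$, inequality~\eqref{eqn:cone} becomes
\begin{equation}\label{eqn:psi}
\Psi(Mz)\geq t^2\Psi(z),\qquad \Psi(z):=\sum_i\sigma_i|h_i|z_{[i]}^2 .
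\end{equation}

\begin{proposition}\label{pro:volume}
Let $L\in\Rset^{p\times p}$ be diagonal with $L\succeq tI$, $t>0$. Let $V,V'\in\Rset^{p\times p}$, and let $U,U'$ have $p$ columns. Suppose that $Q:=V^TV-U^TU\succ0$ and
\begin{equation*}
Q':=V'^TV'-U'^TU'\succeq V^TL^2V-t^2U^TU .
\end{equation*}
Then $Q'\succ0$ and $(\det V')^2\geq\det Q'\geq(\det L)^2\det Q$.
\end{proposition}

\begin{proof}
We have $V'^TV'\succeq Q'\succeq t^2Q\succ0$, which gives the first two claims. The matrix $V$ is invertible, and $\Gamma:=UV^{-1}$ has norm less than one. Using the identity $\det(I-XX')=\det(I-X'X)$ and $t^2L^{-2}\preceq I$, we obtain
\begin{align*}
\det(L^2-t^2\Gamma^T\Gamma)&=(\det L)^2\det(I-t^2\Gamma L^{-2}\Gamma^T)\\
&\geq(\det L)^2\det(I-\Gamma\Gamma^T)\\
&=(\det L)^2\det(I-\Gamma^T\Gamma).
\end{align*}
Multiplication by $(\det V)^2$ completes the proof.
\end{proof}

The third proposition shows that adjacent coordinates can be mixed freely.

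\begin{proposition}\label{pro:exchange}
Let $i\neq j$ be adjacent and let $G\in SL_2$. Some product of matrices from $\cM$ is block diagonal, equals a nonzero multiple of $G$ on the coordinates $i,j$, and is diagonal and nonsingular on the other coordinates.
\end{proposition}

\begin{proof}
We use matrices $W$ that consist of a $2\times2$ block on the coordinates $i,j$ and of fixed diagonal entries $\omega_k\in[a,b]$, with $\omega_kh_k\neq1$, elsewhere. Let $\Sigma$ be the semigroup of all nonzero multiples of products of the resulting $2\times2$ blocks of $I-WH$.

Choose $\mu\in(l_i,u_i)\cap(l_j,u_j)$. Then $\mu>0$, and there are $\omega_i,\omega_j\in(a,b)$ such that $\mu_i:=1-\omega_ih_i$ and $\mu_j:=1-\omega_jh_j$ both have modulus $\mu$. Perturbing $\omega_i$ shows that $\diag(\theta\mu_i,\mu_j)\in\Sigma$ for $\theta$ near $1$. Multiplying by $\diag(\mu_i,\mu_j)$ gives $\diag(\theta,1)\in\Sigma$. By taking powers, $\Sigma$ contains $e^{tK}$ for all $t\in\Rset$, where $K:=\diag(1,-1)$.

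A small off-diagonal entry $\epsilon\neq0$ in $W$ gives the invertible block
\begin{equation*}
E_\epsilon=\begin{bmatrix}\mu_i&-\epsilon h_j\\-\epsilon h_i&\mu_j\end{bmatrix}\in\Sigma .
\end{equation*}
Its adjugate is $E_{-\epsilon}$ if $\mu_i=\mu_j$, and $-E_\epsilon$ if $\mu_i=-\mu_j$. Hence $E_\epsilon^{-1}\in\Sigma$. It follows that $\Sigma$ contains $e^{tK'}$ and $e^{tK''}$ for all $t$, where
\begin{equation*}
K':=E_\epsilon KE_\epsilon^{-1},\qquad K'':=e^KK'e^{-K}.
\end{equation*}
All four entries of $E_\epsilon$ are nonzero, so both off-diagonal entries of $K'$ are nonzero. In $K''$ they are multiplied by $e^2$ and $e^{-2}$. Thus $K,K',K''$ form a basis of the traceless matrices. By the inverse function theorem, the products $e^{t_1K}e^{t_2K'}e^{t_3K''}$ cover a neighborhood of $I$ in $SL_2$. Since $SL_2$ is connected, each of its elements is a finite product of elements of this neighborhood. Therefore $SL_2\subseteq\Sigma$.
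\end{proof}

We can now show that the lower joint spectral radius of $\cM$ equals $\rho_*$.

\begin{theorem}\label{thm:matrix}
(i) Every product of $k$ matrices from $\cM$ has norm at least $\rho_*^k$.

(ii) For every $\rho>\rho_*$ there is a product, of some length $\tau\geq1$, with norm less than $\rho^\tau$. If $\rho_*=0$, some product is zero.
\end{theorem}

\begin{proof}
1. \textit{Lower bound}: we may assume $\rho_*>0$, so that $s>0$. Apply Proposition~\ref{pro:cone} with $(\sigma_i,t_i)=(1,l_i)$ on $\cI$ and $(\sigma_j,t_j)=(-1,u_j)$ on $\cJ$. Multiply each coordinate $z_{[i]}$ by $\sqrt{|h_i|/t_i}$, and collect the scaled coordinates of $\cI$ in $v$ and those of $\cJ$ in $w$. Let $L:=\diag(l_i)_{i\in\cI}$ and $s_0:=\max_{j\in\cJ}u_j$, with $s_0:=0$ if $\cJ$ is empty. Each $M\in\cM$ then maps $(v,w)$ to a pair $(v',w')$ with
\begin{equation}\label{eqn:scaled}
\|v'\|^2-\|w'\|^2\geq\|Lv\|^2-s_0^2\|w\|^2 .
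\end{equation}
Here $s_0\leq s$ and $L\succeq sI$.

Given $M_0,M_1,\ldots\in\cM$, write the image of $(v,0)$ under $\Pi_k:=M_{k-1}\cdots M_0$ as $(V_kv,U_kv)$. Then $V_0=I$ and $U_0=0$. By~\eqref{eqn:scaled}, Proposition~\ref{pro:volume} applies at every step with $t=s$, and induction gives
\begin{equation*}
|\det V_k|\geq(\det L)^k=\rho_*^{pk}.
\end{equation*}
The matrix $V_k$ is similar to the principal submatrix of $\Pi_k$ indexed by $\cI$. That submatrix, and hence $\Pi_k$, has norm at least $\rho_*^k$.

2. \textit{Upper bound}: with $G$ a rotation by a right angle, Proposition~\ref{pro:exchange} exchanges two adjacent coordinate axes and preserves the other axes. The transpositions along the edges of a connected graph generate all permutations of its vertices. Hence some product $P$, of length $q_0\geq0$, permutes the axes of $\cI$ in a single cycle and preserves each axis of $\cJ$.

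For $q\geq1$ the product $(PD^q)^p$ is diagonal. Each axis of $\cI$ meets each entry $D_{ii}^q$, $i\in\cI$, exactly once. Each axis $j\in\cJ$ meets only $D_{jj}^q$, and $l_j<s\leq\rho_*$. Therefore
\begin{equation*}
\|(PD^q)^p\|\leq\|P\|^p\rho_*^{pq}.
\end{equation*}
The length of this product is $\tau=p(q+q_0)$. Both claims in (ii) follow by taking $q$ large.
\end{proof}

\begin{theorem}\label{thm:main}
Associate $\bar\rho$ with the class of stationary schedules, $\rho_*$ with the class of all schedules, and $s$ with the class of all rules. In each class, every rate $\rho\in(0,1)$ above the associated number is attained, and no rate below it is attained.

In particular, some schedule stabilizes $x_*$ if and only if
\begin{equation}\label{eqn:test}
\prod_{i\in\cI}l_i<1 .
\end{equation}
The schedule can then be chosen periodic, with constant matrices $\beta_1I\preceq B_k\preceq\beta_2I$. If $\rho_*=0$, it can be chosen to give multi-step quadratic convergence.
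\end{theorem}

\begin{proof}
1. \textit{Schedules}: combine Theorem~\ref{thm:matrix} with parts (i) and (iii) of Proposition~\ref{pro:linear}.

2. \textit{Stationary schedules}: by Ostrowski's theorem~\cite[Theorem 4.5.9]{Horn}, the eigenvalues of $W^{1/2}HW^{1/2}$ have the form $\omega_ih_i$ with $\omega_i\in[a,b]$. So every $M\in\cM$ has spectral radius at least $\max_il_i=\bar\rho$, with equality for $D$. Apply Proposition~\ref{pro:linear} again.

3. \textit{Rules}: if $s>0$, use~\eqref{eqn:psi} with $t=s$, $\sigma_i=1$ on $\cI$ and $\sigma_j=-1$ on $\cJ$. For $i\in\cI$ and any product $\Pi$ of length $k$,
\begin{equation*}
\|H\|\,\|\Pi e_i\|^2\geq\Psi(\Pi e_i)\geq s^{2k}|h_i| .
\end{equation*}
By Proposition~\ref{pro:linear}(ii), no rate below $s$ is attained.

Now let $s<\rho<1$, let $\xi$ be a unit vector, and consider the linear steps $A_k$ of the matrices~\eqref{eqn:realize}. One step makes $y=0$. Take a spanning tree of the adjacency graph on $\cI$, rooted at an index $i_0$ with $l_{i_0}=s$. Use Proposition~\ref{pro:exchange} on a leaf other than $i_0$ and on its parent, with a rotation that makes the coordinate of the leaf zero. Delete the leaf and repeat. The zeros persist, so the vector ends up supported on $\{i_0\}\cup\cJ$. From then on, each application of $D$ multiplies its norm by at most $s$. Hence some finite sequence of steps satisfies $\|A_{\tau-1}\cdots A_0\xi\|<\rho^\tau/2$.

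This inequality is open in $\xi$, so finitely many sequences serve the whole unit sphere. By~\eqref{eqn:linear} there is an $r>0$ such that, from every point of $\cB(x_*,r)$, one of them reduces the error of~\eqref{eqn:iteration} by the factor $\rho^\tau$, where $\tau$ is its length. Concatenating these sequences defines a rule with rate $\rho$.
\end{proof}

A schedule can succeed where every stationary choice fails, even at a minimizer. For $H=\diag(1,3)$, $a=1$ and $b=4$, the intervals are $(0,3)$ and $(2,11)$. Thus $\bar\rho=2$ while $\rho_*=0$.

Apart from borderline cases, failure of~\eqref{eqn:test} means that almost every initial point is expelled. No common invariant splitting is needed for this, and the steps need not be invertible.

\begin{theorem}\label{thm:null}
Suppose that $\rho_*>1$ and that $u_j<s$ for all $j\in\cJ$. For every schedule there is an $r>0$ such that the Lebesgue measure of
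\begin{equation*}
\{x_0:\ x_0,\ldots,x_k\in\cB(x_*,r)\}
\end{equation*}
tends to zero exponentially in $k$. In particular, almost every run leaves $\cB(x_*,r)$.
\end{theorem}

\begin{proof}
Use the scaled coordinates of~\eqref{eqn:scaled}, append $\gamma y$ to $w$ for a constant $\gamma>0$, and write $\zeta=(v,w)$. Inequality~\eqref{eqn:scaled} remains true for the linear map $\bar A_k$ obtained from $A_k$ by deleting $N_k$. The norms of the $\bar A_k$ are bounded independently of $k$ and $\gamma$.

Choose $\theta<1$ with $\theta s>s_0$ and $\theta\rho_*>1$. Replacing $(L,s_0)$ by $(\theta L,\theta s)$ lowers the right side of~\eqref{eqn:scaled} by at least a positive multiple of $\|\zeta\|^2$. So there is an $\epsilon>0$ such that $\|\zeta'-\bar A_k\zeta\|\leq\epsilon\|\zeta\|$ implies
\begin{equation}\label{eqn:robust}
\|v'\|^2-\|w'\|^2\geq\|\theta Lv\|^2-(\theta s)^2\|w\|^2 .
\end{equation}
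Take $\gamma$ so large that the deleted block has norm at most $\epsilon/2$ in the new coordinates. Then take $r$ so small that, in these coordinates, $R_k$ has Lipschitz constant at most $\epsilon/2$ on $\cB(x_*,r)$. Now~\eqref{eqn:robust} holds whenever $\zeta$ is the difference of two points of the ball and $\zeta'$ is the difference of their successors.

Fix the initial value $w_0$. Let $\Omega_k\subset\Rset^p$ be the open set of those $v_0$ for which $x_0,\ldots,x_k$ lie in the ball. For two distinct points of $\Omega_k$, the difference of the runs satisfies $\|v\|>\|w\|$ initially, and~\eqref{eqn:robust} preserves this property. The Lipschitz map $v_0\mapsto v_k$ is therefore injective on $\Omega_k$.

By Rademacher's theorem, the derivatives $V_j:=\partial v_j/\partial v_0$ and $U_j:=\partial w_j/\partial v_0$, $j\leq k$, exist almost everywhere in $\Omega_k$. Passing to the limit in~\eqref{eqn:robust} shows that consecutive pairs satisfy the hypothesis of Proposition~\ref{pro:volume}, with $\theta L$ and $t=\theta s$. Since $V_0=I$ and $U_0=0$, we obtain $|\det V_k|\geq(\theta\rho_*)^{pk}$ almost everywhere.

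By the area formula~\cite[Chapter 3]{Evans}, the image of $\Omega_k$ has measure $\int_{\Omega_k}|\det V_k|$. This image lies in a fixed bounded set. The measure of $\Omega_k$ is thus $O((\theta\rho_*)^{-pk})$, uniformly in $w_0$. Integration over the bounded range of $w_0$ completes the proof.
\end{proof}

\begin{remark}
The proofs use neither $\alpha<1$ nor the value of $N_k$. By~\eqref{eqn:sqp}, the basic full-step SQP method also has the form~\eqref{eqn:linear}, with $\alpha=1$ and a different bounded $N_k$. The results of this section and the next apply to it as well.
\end{remark}

\section{CONVERGENCE TO SADDLE POINTS}\label{sec:saddles}
This section gives three thresholds beyond which a saddle point can attract the iteration. We call $x_*$ a \emph{saddle} if the nonsingular matrix $H$ has eigenvalues of both signs, and we put $h_+:=\max_ih_i$. The first threshold concerns the interpolation coefficient.

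\begin{corollary}\label{cor:alpha}
If $\alpha h_+\leq2\beta_1$, then some rule stabilizes $x_*$ if and only if $H\succ0$. In particular, no rule stabilizes a local maximizer. On the other hand, if $2\beta_1<\alpha h<2\beta_2$ and $\epsilon>0$ is small, then a periodic schedule stabilizes any saddle with $H=\diag(h,-\epsilon)$.
\end{corollary}

\begin{proof}
In the first case $l_i<u_i\leq1$ when $h_i>0$, and $l_i>1$ when $h_i<0$. So $\bar\rho<1$ if $H\succ0$, and $s>1$ otherwise. In the second case $l_1<1<u_1$, and $(l_2,u_2)=(1+a\epsilon,1+b\epsilon)$ lies in $(l_1,u_1)$. Hence $\rho_*^2=l_1(1+a\epsilon)<1$.
\end{proof}

In the next two theorems $\alpha$ is fixed, but the bounds $\beta_1,\beta_2$ may be chosen together with the schedule. The second threshold concerns the conditioning of the individual approximations. For a saddle, let $\nu_1\geq\cdots\geq\nu_q$ be the moduli of the eigenvalues $h_i\leq-h_+$, put $\nu_{q+1}:=h_+$, and define
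\begin{equation*}
\kappa_*:=\max_{1\leq i\leq q}\frac{\nu_i}{\nu_{i+1}},
\end{equation*}
with $\kappa_*:=1$ if $q=0$.

\begin{theorem}\label{thm:kappa}
Let $x_*$ be a saddle and let $\kappa\geq1$. There is a stabilizing schedule in which every $Z^TB_k(x_*)Z$ has condition number at most $\kappa$ if and only if $\kappa>\kappa_*$. In that case, a periodic sequence of positive definite matrices with condition number at most $\kappa$ gives multi-step quadratic convergence to $x_*$.
\end{theorem}

\begin{proof}
The condition on the schedule says that $a_kI\preceq W_k\preceq\kappa a_kI$ for some $a_k>0$.

1. \textit{Necessity}: if $\kappa=1$, every $W_k$ is a multiple of $I$, and each $M_k$ expands a coordinate with $h_i<0$. If $1<\kappa\leq\kappa_*$, choose $i$ with $\nu:=\nu_i\geq\kappa\nu_{i+1}$. Put $\sigma_j=1$ if $h_j\leq-\nu$, and $\sigma_j=-1$ otherwise. In the latter case $|h_j|\leq\nu/\kappa$. For $(a,b)=(a_k,\kappa a_k)$ and $t=1+a_k\nu$, we then have $l_j\geq t$ if $\sigma_j=1$, and $u_j\leq1+\kappa a_k|h_j|\leq t$ if $\sigma_j=-1$. Thus~\eqref{eqn:psi} holds at every step, with $t>1$ and with the same form $\Psi$. A vector with $\Psi(z)>0$ cannot be driven to zero. In both cases Proposition~\ref{pro:linear}(i) excludes stabilization.

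2. \textit{Sufficiency}: let $\cN$ consist of all indices with $h_i<0$ and of one index $i_+$ with $h_{i_+}=h_+$. Join two indices of $\cN$ if they are adjacent for $(a,b)=(a,\kappa a)$ with some $a>0$.

As $a\to\infty$, we have $l_i/a\to|h_i|$ and $u_i/a\to\kappa|h_i|$. Since $\kappa>\kappa_*$, the indices of consecutive members of $\nu_1,\ldots,\nu_{q+1}$ are joined. If $-h_+<h_j<0$, the choice $a=2/(h_++h_j)$ gives $l_j=l_{i_+}$, so $j$ is joined to $i_+$. The graph on $\cN$ is therefore connected.

Apply Proposition~\ref{pro:exchange} to each edge with its own value of $a$. This yields a product $P$ that permutes the axes of $\cN$ in a single cycle and preserves the other axes. The choices $W=I/h_i$ yield the diagonal product $D_0:=\prod_{h_i>0}(I-H/h_i)$, which annihilates every axis with $h_i>0$. Hence $(PD_0)^{|\cN|}=0$. Only finitely many matrices $W$ occur, so suitable bounds $\beta_1,\beta_2$ exist, and Proposition~\ref{pro:linear}(iii) applies.
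\end{proof}

For example, if no negative eigenvalue exceeds $h_+$ in modulus, any $\kappa>1$ suffices, although multiples of the identity never do. The third threshold concerns the period, and it does not depend on the dimension.

\begin{theorem}\label{thm:period}
Let $x_*$ be a saddle. No schedule of period one or two stabilizes $x_*$. For every $\rho\in(0,1)$, some schedule of period three, consisting of constant positive definite matrices, attains the rate $\rho$.
\end{theorem}

\begin{proof}
Let $d_-\geq1$ be the number of negative eigenvalues of $H$.

1. \textit{Period two}: this case includes period one. We have $M_1M_0=X_1X_0$, where $X_0:=H-HW_0H$ and $X_1:=H^{-1}-W_1$. Consider the symmetric matrices
\begin{equation*}
X(t):=\begin{bmatrix}X_0&-tI\\-tI&X_1\end{bmatrix},\qquad
X(1)\prec\begin{bmatrix}H&-I\\-I&H^{-1}\end{bmatrix}.
\end{equation*}
The last matrix is congruent to $\diag(H,0)$, so $X(1)$ has at least $d+d_-$ negative eigenvalues. For large $t$, the matrix $X(t)$ has exactly $d$. Hence $X(t)$ is singular for some $t>1$. A nonzero null vector $(z,z')$ satisfies $X_0z=tz'$ and $X_1z'=tz$. Thus $z\neq0$ and $M_1M_0z=t^2z$, which excludes stabilization by Proposition~\ref{pro:linear}(i).

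2. \textit{Period three}: scaling $z_{[i]}$ by $|h_i|^{1/2}$ replaces each $W$ by a congruent matrix, so we may assume $H=\diag(I,-I)$. Let $\Lambda:=\diag(2,3,\ldots,d_-+1)$, and let $g\in\Rset^{d_-}$ be the vector of ones. The pair $(\Lambda,g)$ is controllable and $\Lambda$ is invertible. By pole placement, there is an $f$ such that $(I-gf^T)\Lambda$ is nilpotent. Take
\begin{gather*}
W_0=\diag(I,\Lambda-I),\quad W_1=\phi\phi^T,\quad W_2=\psi\psi^T,\\
\phi=\begin{bmatrix}e_1/\epsilon\\\epsilon f\end{bmatrix},\qquad
\psi=\begin{bmatrix}e_1/\epsilon\\\epsilon g\end{bmatrix}.
\end{gather*}
Then $M_0=\diag(0,\Lambda)$, and the lower right block of $M_2M_1$ is
\begin{equation*}
I+\epsilon^2(ff^T+gg^T)-(1-\epsilon^4f^Tg)\,gf^T .
\end{equation*}
The first block column of $M_2M_1M_0$ is zero, and its lower right block tends to $(I-gf^T)\Lambda$ as $\epsilon\to0$. Fix $\epsilon$ so that the spectral radius of $M_2M_1M_0$ is less than $\rho^3$. This remains true after adding a small positive multiple of $I$ to $W_1$ and $W_2$, which makes them positive definite. Proposition~\ref{pro:linear}(iii) completes the proof.
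\end{proof}

\begin{remark}\label{rem:slow}
The slow variation assumed in~\cite{Nguyen} is $\|B_k-B_{k-1}\|\leq\beta_3\|x_k-x_{k-1}\|$. Suppose that a stabilizing rule satisfies it with one constant $\beta_3$ for all $x_0$ near $x_*$. Then the limit matrices in the proof of Proposition~\ref{pro:linear}(ii) coincide, so that $\Pi=M^k$ for some $M=I-WH\in\cM$. In the variable $W^{-1/2}z$, the matrix $M$ is symmetric and expands the negative eigenspaces of $W^{1/2}HW^{1/2}$. If $h_i<0$, the component of $W^{-1/2}e_i$ in these eigenspaces has squared norm at least $|h_i|/(b\|H\|)$. This gives $\|M^ke_i\|^2\geq a|h_i|/(b\|H\|)$ for all $k$, a contradiction. Slow variation therefore forces $H\succ0$.

The convergence theorem of~\cite{Nguyen} does need a second-order hypothesis. For $F_1=-x_{[1]}^2$, $F_2=x_{[2]}$ and $B_k=I$, each step multiplies $x_{[1]}$ by $1+2\alpha$. That theorem is not used in this paper.
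\end{remark}

\section{NUMERICAL EXAMPLE}\label{sec:example}
This section applies the results to a problem for which all quantities can be computed exactly.

\begin{problem}\label{prb:example}
\begin{equation*}
\min_{x\in\Rset^3}\ \tfrac12\|x\|^2\quad\text{subject to}\quad x_{[3]}+x_{[2]}^2-1=0 .
\end{equation*}
\end{problem}
The minimizers are $[0,\pm1/\sqrt2,1/2]^T$. The point $x_*=[0,0,1]^T$ is a saddle with $\lambda_*=-1$ and $H=\diag(1,-1)$.

Let $\beta_1=1/8$ and $\beta_2=1/2$, so that $a=2\alpha$ and $b=8\alpha$. The interval of the negative eigenvalue is $(1+2\alpha,1+8\alpha)$. It meets the other interval exactly when $8\alpha-1>1+2\alpha$, that is, when $\alpha>1/3$. Table~\ref{tbl:rates} lists the numbers~\eqref{eqn:formula}.

\begin{table}[h]
\caption{Best rates at the saddle of Problem~\ref{prb:example}}
\label{tbl:rates}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
\textit{Coefficient} & \textit{Stationary} & \textit{Schedules} & \textit{Rules}\\
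\hline
$0<\alpha\leq1/3$ & $1+2\alpha$ & $1+2\alpha$ & $1+2\alpha$\\
$1/3<\alpha\leq1/2$ & $1+2\alpha$ & $0$ & $0$\\
$1/2<\alpha<1$ & $1+2\alpha$ & $\sqrt{4\alpha^2-1}$ & $2\alpha-1$\\
\hline
\end{tabular}
\end{center}
\end{table}

No stationary schedule stabilizes the saddle. A periodic one exists if and only if $1/3<\alpha<1/\sqrt2$. As $\alpha$ passes $1/3$, the value of $\rho_*$ drops from $5/3$ to $0$. For $\alpha<1/3$ and for $\alpha>1/\sqrt2$, Theorem~\ref{thm:null} shows that every schedule expels almost every nearby initial point.

With wider bounds, a short cycle can be written down. For any $\alpha$, insert into~\eqref{eqn:realize} the positive definite matrices
\begin{equation*}
W_0=I,\quad W_1=\begin{bmatrix}10&3\\3&1\end{bmatrix},\quad
W_2=\begin{bmatrix}5&6\\6&8\end{bmatrix}.
\end{equation*}
Then
\begin{equation*}
M_2M_1M_0=\begin{bmatrix}-4&6\\-6&9\end{bmatrix}
\begin{bmatrix}-9&3\\-3&2\end{bmatrix}
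\begin{bmatrix}0&0\\0&2\end{bmatrix}=0 .
\end{equation*}
In this problem $N_k=0$. The saddle is unstable for each of the three approximations used alone, but the cycle converges to it three-step quadratically from every nearby initial point.

\section{CONCLUSIONS}\label{sec:conclusions}
This paper determined which KKT points can be exponentially stable for interpolated SQP when the Hessian approximations obey only the standard bounds. The best rates of stationary schedules, general schedules and arbitrary rules were shown to be the maximum, the geometric mean and the minimum of one explicit list of numbers. Sharp thresholds on the coefficient, the condition number and the period describe when a saddle can attract the iteration.

The stabilizing schedules are built from the reduced Hessian. They show what the bounds permit, and are not proposed as practical algorithms. Theorem~\ref{thm:main} does not estimate the period needed for given bounds. Convergence slower than exponential remains undecided for schedules in the borderline cases $\rho_*=1$ and $\max_{j\in\cJ}u_j=s$.

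\end{document}
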